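# Sharp error bounds for adjusted fluid and diffusion models of time-varying multi-server networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the accuracy of the Gaussian closure of Ko and Gautam near critical loading, and we extend the closure to networks with non-exponential service times. We consider networks with abandonments and retrials on a finite horizon. Every multi-server node receives Poisson arrivals at a rate of order $n$, patience is exponential, service hazard rates and their derivatives are bounded, and staffing may decrease only at exponential nodes. Let $\ell$ measure the longest time that a node's fluid path spends within order $\sqrt n$ of its number of servers. The fluid model estimates means with error $O(\sqrt n\,\ell)$. We prove that the closure has error $O(\sqrt n\,\ell^2+\ell)$ for means and $O(n\ell^2+\sqrt n\,\ell)$ for covariances. When critical levels are crossed at nonzero speed, these errors are $O(n^{-1/2})$ and $O(1)$. The constants are independent of the number of nodes if the routing into each node is uniformly summable. We also identify the term of order $\ell^2$ explicitly. Finally, we consider a network with one multi-server node that starts empty, has only its arrival rates varying, and has a kink in the drift of that node. There the exponent 2 is sharp, and the closure is asymptotically exact if and only if the critically loaded times have measure zero.

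## 1 Introduction

In this paper, we ask how accurately a deterministic model can predict the mean and covariance of a time-varying many-server system while it passes through critical loading. Two lines of research bear on this question.

The first line uses limit theorems. Following Kurtz [14] and Halfin and Whitt [9], Mandelbaum, Massey and Reiman [16] obtain fluid and diffusion limits for Markovian service networks. Mandelbaum et al. [17] evaluate them when the critically loaded times form a null set. Reed [20], Puhalskii and Reed [19], and Kaspi and Ramanan [10] treat general service times, and Liu and Whitt [15] treat general patience times. For a system of size $n$, these limits describe the state down to the scale $\sqrt n$. Finer expansions are known for smooth rates (Gast and Van Houdt [7]), but the queue length $(x-c)^+$ is not smooth at the point of interest.

The second line closes the moment equations with a surrogate distribution, as in Rothkopf and Oren [21]. Ko and Gautam [12] average each rate against a Gaussian law whose mean and covariance are computed simultaneously. They call the result the *adjusted fluid and diffusion models*. It is also known as the Gaussian variance approximation (Massey and Pender [18]), it is related to equivalent linearization in mechanics (Caughey [3]), and it remains in use [6, 13]. In experiments it removes most of the bias of the fluid model, as well as the spikes in the variance predicted by the diffusion model.

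To our knowledge, no theorem explains this improvement. Engblom and Pender [5] bound the truncation error of Poisson–Charlier expansions as the number of terms grows. Daw and Pender [4] determine the sign of the fluid error in the Erlang-A queue. Grima [8] compares closures with the system-size expansion for smooth chemical kinetics. Closest in spirit is the work of Katsevich and Rigollet [11]. For smooth static densities, they prove that a variational Gaussian fit estimates the mean better than the Laplace approximation, because its residual is orthogonal to polynomials of low degree. We use the same kind of orthogonality for a jump process with non-smooth rates.

Our answer is that the adjustment *squares* the error, measured in diffusion units. To illustrate this, take the single multi-server node of Section 7, observed until shortly after its fluid path crosses, touches or begins to linger at the critical level. The largest errors over time, without any normalization, are as follows.

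| Fluid path | Fluid mean | Adjusted mean | Diffusion variance | Adjusted variance |
|---|---|---|---|---|
| Crosses at nonzero speed | $\Theta(1)$ | $\Theta(n^{-1/2})$ | $\Theta(n^{1/2})$ | $O(1)$ |
| Touches quadratically | $\Theta(n^{1/4})$ | $\Theta(1)$ | $\Theta(n^{3/4})$ | $\Theta(n^{1/2})$ |
| Lingers for positive time | $O(n^{1/2})$ | $O(n^{1/2})$ | $O(n)$ | $\Theta(n)$ |

Under Assumption 1 below, the contributions of this paper are the following.

1. We define adjusted models for networks with non-exponential service times, including lognormal and phase-type times. We prove error bounds that hold at every $n$ and in every loading phase (Theorem 1).
2. We give an explicit correction that improves $\ell^2$ to $\ell^{3-\delta}$ in these bounds, for any $\delta>0$ (Theorem 2).
3. In the single-node setting of Section 7, we prove the lower bounds in the table, find the exact error constant at a crossing, and characterize asymptotic exactness (Theorems 3 and 4).

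The paper is organized as follows. Section 2 states the problem. Section 3 describes the usual fluid and diffusion models, and Section 4 constructs the adjusted ones. Section 5 proves the error bounds, and Section 6 identifies the leading error. Section 7 discusses sharpness, and Section 8 concludes.

## 2 Problem description

There are $d$ nodes, and the index $0$ denotes the outside. A *service node* $k\in\mathcal S$ has $c_k(t)<\infty$ servers and works first come, first served without idling. The other nodes, such as retrial queues, have infinitely many servers.

External customers arrive at node $k$ according to a Poisson process of rate $\lambda_k(t)$. A customer in service whose elapsed service time, or *age*, is $a$ finishes at rate $h_k(t,a)$ and moves to $l\in\{0,\dots,d\}$ with probability $P_{kl}(t)$. A waiting customer abandons at rate $\beta_k(t)$ and moves to $l$ with probability $R_{kl}(t)$. All parameters are measurable, the initial state is deterministic, and $t\in[0,T]$.

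A node is *exponential* if $h_k$ does not depend on $a$. At an exponential service node, $c_k$ is any step function, and a customer whose server is removed rejoins the queue. At other service nodes, $c_k$ is nondecreasing. The model of [12] has one exponential service node and one exponential retrial queue.

Write $\|u\|_{C^1}=\sup|u|+\sup|u'|$ and $\bar P_{kl}=\sup_t\big(P_{kl}(t)+R_{kl}(t)\big)$.

**Assumption 1.** There are $n\ge1$ and $K\ge\max(1,T)$ such that, for all nodes $k$ and all $t\le T$:

- (a) $\lambda_k(t)\le Kn$, and node $k$ initially holds at most $Kn$ customers;
- (b) $\beta_k(t)\le K$, and $h_k(t,\cdot)$ is continuously differentiable with $\|h_k(t,\cdot)\|_{C^1}\le K$;
- (c) $\sum_{l=1}^d\bar P_{lk}\le K$;
- (d) $\lambda_k(t)\ge n/K$ if $k\in\mathcal S$.

This assumption is in force throughout. The letter $C$ denotes constants that depend only on $K$ and on any subscripts shown. In particular, they do not depend on $n$, $d$ or the staffing. We put $\varepsilon=n^{-1/2}$ and write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm. We denote by $Z$ an independent standard normal variable or vector, and by $\phi_\tau$ the $N(0,\tau^2)$ density.

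The state $X_t$ is the point measure of the customers' nodes and ages, with *waiting customers placed at age zero*. An *observable* is a vector $f=(f_1,\dots,f_d)$ of $C^1$ functions of age, constant at exponential nodes, with
$$\|f\|=\sum_k\|f_k\|_{C^1}<\infty .$$
We set $f_0=0$ and let $\langle f,X_t\rangle$ be the sum of $f$ over all customers.

If $e_k$ is the indicator of node $k$, then $x_k(t)=\langle e_k,X_t\rangle$ is its population and $Q_k(t)=(x_k(t)-c_k(t))^+$ is its queue length. The customers in service form the measure $\nu_t=X_t-\sum_kQ_k(t)\delta_{(k,0)}$. Our objective is to estimate the means and covariances of the variables $\langle f,X_t\rangle$.

## 3 Fluid and diffusion models

In Section 3.1, we write the system as a linear one forced by the queue lengths. This combines the convolution representation of Reed [20] with the age process of Kaspi and Ramanan [10]. In Section 3.2, we locate the error of the fluid model.

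### 3.1 A linear representation

Let $\Delta_{kl}f(a)=f_l(0)-f_k(a)$, and define
$$(\mathcal A_tf)_k=f_k'+h_k\sum_{l=0}^dP_{kl}\Delta_{kl}f,\qquad b_k(t,f)=\beta_k\sum_{l=0}^dR_{kl}\Delta_{kl}f(0)-(\mathcal A_tf)_k(0).\tag{1}$$
Thus $b_k$ is the change in drift caused by a customer who waits instead of being served. Sums involving $b_k$ or queue lengths run over $\mathcal S$. The noise is described by
$$\Gamma_t(f,g;\nu,q)=\sum_k\lambda_kf_k(0)g_k(0)+\sum_{k,l}P_{kl}\int h_k\,\Delta_{kl}f\,\Delta_{kl}g\,d\nu_k+\sum_{k,l}\beta_kq_kR_{kl}\,\Delta_{kl}f(0)\,\Delta_{kl}g(0).\tag{2}$$
We write $\Gamma_t(f,g)$ when $(\nu,q)=(\nu_t,Q(t))$.

For measurable $p:[0,T]\to[0,1]^{\mathcal S}$, let $f^s=\Psi^p_{s,t}f$ solve
$$-\partial_sf^s=\mathcal A_sf^s+\sum_kp_k(s)\,b_k(s,f^s)\,e_k,\qquad f^t=f.\tag{3}$$
Apart from the transport term $f_k'$, the $k$th component of the right side has $C^1$ norm at most $C(\|f_k\|_{C^1}+\sum_l\bar P_{kl}\|f_l\|_{C^1})$. Picard iteration along characteristics therefore gives a unique solution, and $\Psi^p_{u,s}\Psi^p_{s,t}=\Psi^p_{u,t}$. The vector of component norms of $f^s$ is dominated by $e^{C(I+\bar P)}$ applied to that of $f$.

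By Assumption 1(c), each $f$ consequently has weights $w_k$, independent of $s,t,p$, such that
$$\|f^s_k\|_{C^1}+|b_k(s,f^s)|\le w_k,\qquad \sum_kw_k\le C\|f\|.\qquad\text{Also, }\ \|\Psi^p_{s,t}e_k-e_k\|\le C(t-s).\tag{4}$$
The last bound holds because $e_k$ is invariant under shifts of age. Similarly, $\Gamma_s(f^s,g^s;\nu,q)$ is affine in $(\nu,q)$. Its coefficients at node $k$ are bounded in $C^1$, uniformly in $s$, by weights whose sum is at most $C\|f\|\|g\|$. These summable weights make all our estimates independent of $d$.

Adding the contributions of customers in service and waiting customers, and compensating the jumps, gives
$$\langle f^s,X_s\rangle=\langle f^0,X_0\rangle+\int_0^s\Big[\sum_k\lambda_kf^u_k(0)+\sum_kb_k(u,f^u)\,(Q_k-p_kx_k)\Big]du+\mathcal M_s.\tag{5}$$
The martingale $\mathcal M$ has jumps at most $C\|f\|$. The martingales belonging to $f$ and $g$ have predictable covariation $\int_0^s\Gamma_u(f^u,g^u)du$.

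For a bounded deterministic function $q$, define the linear functional $m^q_t$ by
$$\langle f,m^q_t\rangle=\langle\Psi^0_{0,t}f,X_0\rangle+\int_0^t\Big[\sum_k\lambda_k(\Psi^0_{s,t}f)_k(0)+\sum_kb_k(s,\Psi^0_{s,t}f)\,q_k(s)\Big]ds,\tag{6}$$
and put $m^q_k(t)=\langle e_k,m^q_t\rangle$. By (5), $EX_t=m_t^{EQ}$. Variation of constants in (3) gives
$$\Psi^p_{s,t}f-\Psi^{\tilde p}_{s,t}f=\int_s^t\sum_k(p_k-\tilde p_k)(u)\,b_k(u,\Psi^{\tilde p}_{u,t}f)\,\Psi^p_{s,u}e_k\,du.\tag{7}$$
By (7) and Fubini's theorem, the pair $(m^q,q)$ satisfies (5) for every $p$, in place of $(X,Q)$ and without the martingale.

The *fluid model* is $\bar X=m^{\bar q}$, where $\bar q_k=(\bar x_k-c_k)^+$ and $\bar x_k=\langle e_k,\bar X\rangle$. This is a Lipschitz Volterra equation, so it has a unique bounded solution. Put
$$\bar\nu_t=\bar X_t-\sum_k\bar q_k\delta_{(k,0)},\qquad \bar p_k=\mathbf 1\{\bar x_k>c_k\},\qquad\bar\Gamma_t=\Gamma_t(\cdot,\cdot\,;\bar\nu_t,\bar q).$$
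The usual *diffusion model* linearizes along the fluid path. Its covariance is
$$\bar\Sigma_t(f,g)=\int_0^t\bar\Gamma_s(\Psi^{\bar p}_{s,t}f,\Psi^{\bar p}_{s,t}g)\,ds .$$

The following lemma is proved in Appendix A.

**Lemma 1.** *For $\alpha\ge2$ and $\|f\|\le1$,*
$$\|x_k(t)\|_\alpha\le C_\alpha n,\qquad\|\mathcal M_s\|_\alpha\le C_\alpha(\sqrt{ns}+1),\qquad\|\langle f,X_t-\bar X_t\rangle\|_\alpha\le C_\alpha\sqrt n.$$
*Moreover, $\langle f,\bar\nu_t\rangle\ge0$ whenever $f\ge0$.*

### 3.2 Inaccuracy of the fluid model

Define the *lingering index* $\ell$ by
$$\omega_k(t)=\Big(1+\frac{|\bar x_k(t)-c_k(t)|}{\sqrt n}\Big)^{-2},\qquad \ell=\max_{k\in\mathcal S}\int_0^T\omega_k(t)\,dt.\tag{8}$$
It is computed from the fluid model alone. Because the maximum is outside the integral, $\ell$ can be small in a large network even if some node is critically loaded at every instant.

**Lemma 2.** *Suppose $q_k(t)=E(\xi_k(t)-c_k(t))^+$, where $E\xi_k=m^q_k$ and $\|\xi_k-\bar x_k\|_3\le C\sqrt n$. Then, for $\|f\|\le1$,*
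$$|\langle f,m^q_t-\bar X_t\rangle|\le C\sqrt n\,\ell,\qquad|q_k-\bar q_k|\le C\sqrt n\,(\omega_k+\ell),\qquad|P(\xi_k>c_k)-\bar p_k|\le C\omega_k.$$

*Proof.* Subtract the deterministic forms of (5), with $p=\bar p$, to obtain
$$\langle f,m^q_t-\bar X_t\rangle=\int_0^t\sum_kb_k(s,\Psi^{\bar p}_{s,t}f)\,\vartheta_k(s)\,ds,\qquad\vartheta_k=q_k-\bar q_k-\bar p_k(m_k^q-\bar x_k).\tag{9}$$
Here $\vartheta_k$ equals $E(\xi_k-c_k)^+$ if $\bar p_k=0$, and $E(c_k-\xi_k)^+$ if $\bar p_k=1$. In both cases it is at most the expectation of $|\xi_k-\bar x_k|$ on the event $\{|\xi_k-\bar x_k|\ge|\bar x_k-c_k|\}$. By Markov's inequality, this expectation is at most $C\sqrt n\,\omega_k$, and the event has probability at most $C\omega_k$. The three bounds now follow from (4). ∎

By Lemma 1, we may take $\xi_k=x_k$. Hence the fluid model estimates means with error $O(\sqrt n\,\ell)$.

## 4 Adjusted fluid and diffusion models

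The adjusted models are given by $m=m^q$ and
$$\Sigma_t(f,g)=\int_0^t\hat\Gamma_s(\Psi^p_{s,t}f,\Psi^p_{s,t}g)\,ds,\qquad\sigma_k^2(t)=\Sigma_t(e_k,e_k),\tag{10}$$
where, for $k\in\mathcal S$,
$$q_k=E(m_k+\sigma_kZ-c_k)^+,\qquad p_k=P(m_k+\sigma_kZ>c_k).\tag{11}$$
We set $q_k=0$ at the other nodes. The noise is $\hat\Gamma_t=\Gamma_t(\cdot,\cdot\,;\hat\nu_t,q)$, where $\hat\nu_k$ has mass $(m_k-q_k)^+$ at exponential nodes and $\hat\nu_k=\bar\nu_k$ elsewhere. By Lemma 1, $\hat\Gamma_t$ is positive semidefinite.

**Remark 1.** If all nodes are exponential, (6) and (10) reduce to ordinary differential equations for a mean vector and a covariance matrix. Since $\partial q_k/\partial m_k=p_k$, these are the equations of [12, Proposition 3]. The positive part in $\hat\nu$ only ensures that the square roots taken there are defined.

**Remark 2.** Consider an initially empty $M_t/GI/c+M$ queue with service distribution $F$, and let $\bar F=1-F$. Equation (6) becomes
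$$m_1(t)=\int_0^t\bar F(t-s)\lambda(s)\,ds+\int_0^t\big[F'(t-s)-\beta\bar F(t-s)\big]q(s)\,ds.$$
Thus non-exponential service replaces differential equations by renewal-type equations. Their number does not depend on $n$.

The next proposition is proved in Appendix A.

**Proposition 1.** *Equations (10) and (11) have a unique bounded solution. It satisfies $q_k\le Cn$ and $|\hat\Gamma_t(f,g)|\le Cn\|f\|\|g\|$. For $k\in\mathcal S$,*
$$\frac{n(t-s)}C\le\int_s^t\hat\Gamma_u(\Psi^p_{u,t}e_k,\Psi^p_{u,t}e_k)\,du\le Cn(t-s).\tag{12}$$

From now on, $(m,q,p,\Sigma)$ is this solution, $\Psi=\Psi^p$ and $f^s=\Psi_{s,t}f$.

Since $|q_k-(m_k-c_k)^+|\le\sigma_k\le C\sqrt n$, Gronwall's inequality in (6) gives $|m_k-\bar x_k|\le C\sqrt n$. Hence Lemma 2 also applies with $\xi_k=m_k+\sigma_kZ$. Insert Lemmas 1 and 2 into the affine expression (2), using that the positive part is 1-Lipschitz. For $\|f\|,\|g\|\le1$, this gives
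$$\|\Gamma_s(f,g)-\hat\Gamma_s(f,g)\|_2\le C\sqrt n,\qquad\int_0^t\big|E\Gamma_s(f^s,g^s)-\hat\Gamma_s(f^s,g^s)\big|\,ds\le C\sqrt n\,\ell.\tag{13}$$
The same bounds hold with $\bar\Gamma$ in place of $\hat\Gamma$, and with $\Psi^{\bar p}$ in place of $\Psi$.

## 5 Accuracy of the adjusted models

Put $Y_t=\varepsilon(X_t-m_t)$, $y_k(t)=\langle e_k,Y_t\rangle$ and $\theta_k=\varepsilon(c_k-m_k)$. The part of the queue length that the adjusted models discard is the *residual*
$$\rho_k(t,y)=(y-\theta_k(t))^+-\varepsilon q_k(t)-p_k(t)y,\qquad\rho_k'(t,y)=\mathbf 1\{y>\theta_k(t)\}-p_k(t).$$
Subtracting from (5) its deterministic form gives
$$\langle f^s,Y_s\rangle=\int_0^s\sum_kb_k(u,f^u)\,\rho_k(u,y_k(u))\,du+\varepsilon\mathcal M_s.\tag{14}$$
We call the left side the *forecast* of $\langle f,Y_t\rangle$ at time $s$.

Let $G$ be the centered Gaussian process with $E[G_s(g)G_t(f)]=\varepsilon^2\Sigma_s(g,f^s)$ for $s\le t$. Write
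$$r_k(t)=\rho_k(t,G_t(e_k)),\qquad r_k'(t)=\rho_k'(t,G_t(e_k)).$$
By (11) and Gaussian integration by parts,
$$E[r_k(t)]=0,\qquad E[G_t(f)\,r_k(t)]=0.\tag{15}$$
One factor $\ell$ in our bounds will come from the integral in (14). The other comes from showing that (15) nearly holds for $Y$.

Call a random variable $\xi$ *tame* if $\|\xi\|_\alpha\le C_\alpha$ for all $\alpha$. By Lemmas 1 and 2, $\langle f,Y_t\rangle$ is tame when $\|f\|\le C$. Note also that $1+|\theta_k|\asymp\omega_k^{-1/2}$.

**Lemma 3.** *If $\xi$ is tame, then $\|\rho_k(t,\xi)\|_\alpha+\|\rho'_k(t,\xi)\|_\alpha\le C_\alpha\omega_k(t)^\alpha$ for every $\alpha\ge1$.*

*Proof.* By (15), $\rho_k$ is $(y-\theta_k)^+$ minus its orthogonal projection onto affine functions under the law of $G_t(e_k)$. It is therefore unchanged if we replace $(y-\theta_k)^+$ by $(\theta_k-y)^+$, which we do when $\theta_k<0$. The resulting function is 1-Lipschitz and vanishes for $|y|\le|\theta_k|$. Apply Markov's inequality with a sufficiently high moment to $\xi$, and to $G_t(e_k)$ for the two coefficients of the projection. ∎

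The next two lemmas follow the Lindeberg method with a concentration estimate, as used for martingales by Bolthausen [1].

**Lemma 4.** *Fix $t$ and at most three observables $f_{(a)}$ of norm at most $C$. Let $M_s$ be the vector of their forecasts, and put*
$$B_k(s)=\big(b_k(s,f^s_{(a)})\big)_a,\qquad S_s=\varepsilon^2\Big(\int_s^t\hat\Gamma_u(f^u_{(a)},f^u_{(a')})\,du\Big)_{a,a'}.$$
*Let $W$ be smooth with polynomially bounded derivatives, and set $W_s(x)=EW(x+S_s^{1/2}Z)$. Then*
$$EW_s(M_s)=W_0(0)+\int_0^s\sum_kE\big[\rho_k(u,y_k(u))\,B_k(u)\cdot\nabla W_u(M_u)\big]du+\int_0^s\mathcal R_u\,du,\tag{16}$$
*where*
$$|\mathcal R_u|\le C\varepsilon\,\Big\|\,|\nabla^2W_u(M_u)|+\sup_{|x-M_u|\le C\varepsilon}|\nabla^3W_u(x)|\,\Big\|_2.$$

*Proof.* Apply Itô's formula to (14), and expand each jump to second order. Since $\partial_uW_u=-\frac12\varepsilon^2\hat\Gamma_u:\nabla^2W_u$, the second-order terms combine to $\frac12\varepsilon^2(\Gamma_u-\hat\Gamma_u):\nabla^2W_u$. This is controlled by (13).

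The jumps of $M$ are at most $C\varepsilon$. Hence the sum of their absolute cubes, weighted by their rates, is at most $C\varepsilon^3\sum_a\Gamma_u(f^u_{(a)},f^u_{(a)})$. This has $L^2$ norm at most $C\varepsilon$. The Cauchy–Schwarz inequality completes the proof. ∎

Put $\chi(x)=(1+|x|)^{-4}$.

**Lemma 5.** *In Lemma 4, take the single observable $e_j$, with $j\in\mathcal S$. For $\zeta\in[\varepsilon,1]$, let $\tau_s^2=\zeta^2+S_s$. Then $\tau_s^2\asymp\zeta^2+t-s$, and for every $y$,*
$$\frac1{\tau_s}E\chi\Big(\frac{M_s-y}{\tau_s}\Big)+\frac1\zeta E\chi\Big(\frac{M_s+S_s^{1/2}Z-y}{\zeta}\Big)\le C\Big(\frac1{\tau_0}+\log\frac{\tau_0}{\tau_s}+\frac{\varepsilon}{\tau_s^2}\Big).$$

*Proof.* The first claim is (12). Take $W=\phi_\zeta(\cdot-y)$, so that $W_u=\phi_{\tau_u}(\cdot-y)$. Its $i$th derivative is at most $C\tau_u^{-1-i}$. Since $\tau_u\le C$, (16) gives
$$E\phi_\zeta(M_s+S_s^{1/2}Z-y)=E\phi_{\tau_s}(M_s-y)\le\frac1{\tau_0}+C\int_0^s\big(\tau_u^{-2}+\varepsilon\tau_u^{-4}\big)du.$$
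The right side satisfies the stated bound, uniformly in $y$. To finish, use $\chi(x)\le C\sum_{i\in\mathbb Z}\chi(i)\phi_1(x-i)$. ∎

**Proposition 2.** *For $j\in\mathcal S$, $\|f\|\le1$ and $i\in\{0,1\}$,*
$$\big|E[\langle f,Y_t\rangle^i\rho_j(t,y_j(t))]\big|\le C\,\omega_j(t)\,(\ell+\varepsilon).$$

*Proof.* Write $\rho,\theta,\omega$ for $\rho_j(t,\cdot),\theta_j(t),\omega_j(t)$, and let $U=\rho*\phi_\varepsilon$. Apply Lemma 4 to the observables $(f,e_j)$, whose forecasts we now denote by $(L_s,M_s)$, and to $W(x,y)=x^iU(y)$. Write the expectation in the statement as $\mathcal D+\mathcal N$, where $\mathcal D$ is the first integral in (16) at $s=t$. We shall prove that
$$|\mathcal D|\le C\omega\ell,\qquad|\mathcal N|\le C\omega\varepsilon.\tag{17}$$

The vector $\nabla W_s(L_s,M_s)$ is a conditional expectation of $(i\rho(y),x^i\rho'(y))$ at a tame point $(x,y)$. Its $L^2$ norm is at most $C\omega$ by Lemma 3. Together with Lemma 3 for $\rho_k$ and (4), this gives $|\mathcal D|\le C\omega\sum_kw_k\int\omega_k\le C\omega\ell$.

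Next,
$$|U(y)-\rho(y)|\le C\varepsilon\,\chi\big((y-\theta)/\varepsilon\big)\le C\varepsilon\omega\,(1+|y|)^2.\tag{18}$$
Thus replacing $\rho$ by $U$ at time $t$ costs $C\varepsilon\omega$. By (15) and (18), also $|W_0(0)|\le C\varepsilon\omega$. It remains to bound $\int_0^t|\mathcal R_s|ds$.

Let $\tau_s$ be as in Lemma 5 with $\zeta=\varepsilon$, and let $U_s=\rho*\phi_{\tau_s}$. Then
$$W_s(x,y)=x^iU_s(y)+i\,\kappa_sU_s'(y),$$
where $\kappa_s$ is the off-diagonal entry of $S_s$, so $|\kappa_s|\le C\tau_s^2$. We have $U_s''=\phi_{\tau_s}(\cdot-\theta)$ and $\varepsilon\le\tau_s\le C$. Consequently, the derivatives in the bound for $\mathcal R_s$ are at most
$$C|U_s'(M_s)|+C\tau_s^{-2}(1+|L_s|)\,\chi_s,\qquad\text{where }\chi_s=\chi\big((M_s-\theta)/\tau_s\big).$$
Since $\chi_s^{1/2}\le C\omega(1+|M_s|)^2$, Lemma 3 and Hölder's inequality give
$$|\mathcal R_s|\le C\varepsilon\omega\,\big(1+\tau_s^{-2}(E\chi_s)^{1/4}\big).\tag{19}$$

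By Lemma 5, $E\chi_s\le C\big((\tau_s/\tau_0)^{1/2}+\varepsilon/\tau_s\big)$. Substituting $x=\varepsilon^2+t-s$, we obtain
$$\int_0^t\tau_s^{-2}(E\chi_s)^{1/4}ds\le C\int_{\varepsilon^2}^{\varepsilon^2+t}\Big[\Big(\frac x{\varepsilon^2+t}\Big)^{1/16}+\Big(\frac{\varepsilon^2}x\Big)^{1/8}\Big]\frac{dx}x\le C.$$
This proves (17). ∎

**Theorem 1 (Accuracy of the adjusted models).** *Under Assumption 1, for all $t\le T$, $k\in\mathcal S$ and $\|f\|,\|g\|\le1$,*
$$\big|E\langle f,X_t\rangle-\langle f,m_t\rangle\big|+\int_0^T|EQ_k(s)-q_k(s)|\,ds\le C\big(\sqrt n\,\ell^2+\ell\big),$$
$$\big|\operatorname{Cov}(\langle f,X_t\rangle,\langle g,X_t\rangle)-\Sigma_t(f,g)\big|\le C\big(n\ell^2+\sqrt n\,\ell\big).$$
*The constant depends only on $K$.*

*Proof.* From (14),
$$E\langle f,Y_t\rangle=\int_0^t\sum_jb_j(s,f^s)\,E\rho_j(s,y_j(s))\,ds,\tag{20}$$
$$E\big[\langle f,Y_t\rangle^2\big]=2\int_0^t\sum_jb_j(s,f^s)\,E\big[\langle f^s,Y_s\rangle\rho_j(s,y_j(s))\big]ds+\varepsilon^2\int_0^tE\Gamma_s(f^s,f^s)\,ds.\tag{21}$$
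By Proposition 2 and (4), both integrals containing $\rho_j$ are $O(\ell(\ell+\varepsilon))$. By (13), the last term of (21) is $\varepsilon^2\Sigma_t(f,f)+O(\varepsilon\ell)$. The square of (20) is also $O(\ell(\ell+\varepsilon))$, since $\ell\le K$.

This proves the bounds for means and variances, and polarization gives the bound for covariances. For the queue length, use Proposition 2 and the identity $EQ_k-q_k=p_k(Ex_k-m_k)+\sqrt n\,E\rho_k(s,y_k(s))$. ∎

**Corollary 1.** *Let $\gamma\ge1$. Suppose that for every $k\in\mathcal S$ and $y\ge\varepsilon$, the set $\{t\le T:|\bar x_k(t)-c_k(t)|\le ny\}$ has measure at most $Ky^{1/\gamma}$. Then the errors in Theorem 1 are $O(n^{1/2-1/\gamma})$ for means and $O(n^{1-1/\gamma})$ for covariances.*

*Proof.* Integration over level sets gives
$$\int_0^T\omega_k\,dt\le\int_0^\infty2(1+x)^{-3}K\big(\varepsilon\max(x,1)\big)^{1/\gamma}dx\le Cn^{-1/(2\gamma)}.\qquad∎$$

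A bounded number of crossings at speed of order $n$ corresponds to $\gamma=1$. In that case the error in the mean number of customers tends to zero, uniformly in time.

## 6 Leading term of the error

Substituting $G$ for $Y$ on the right side of (14), and then linearizing once more, leads to
$$D_t(f)=\int_0^t\sum_kb_k(s,f^s)\,r_k(s)\,ds,\qquad H_t(f)=\int_0^t\sum_jb_j(s,f^s)\,r_j'(s)\,D_s(e_j)\,ds.$$
The following lemma justifies this substitution. It is proved in Appendix B.

**Lemma 6.** *For $\delta\in(0,1)$, the term $\mathcal D$ in the proof of Proposition 2 satisfies*
$$\Big|\mathcal D-E\big[i\,D_t(f)\,r_j(t)+G_t(f)^i\,r_j'(t)\,D_t(e_j)\big]\Big|\le C_\delta\,\omega_j(t)\,\ell\,(\ell+\sqrt\varepsilon)^{1-\delta}.$$

**Theorem 2 (Corrected models).** *Under Assumption 1, for $\delta\in(0,1)$, $t\le T$ and $\|f\|\le1$,*
$$\big|E\langle f,X_t\rangle-\langle f,m_t\rangle-\sqrt n\,EH_t(f)\big|\le C_\delta\big(\sqrt n\,\ell^{3-\delta}+\ell\big),$$
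$$\big|\operatorname{Var}\langle f,X_t\rangle-\Sigma_t(f,f)-nE\big[D_t(f)^2+2G_t(f)H_t(f)\big]\big|\le C_\delta\big(n\ell^{3-\delta}+\sqrt n\,\ell\big).$$

*Proof.* Insert Lemma 6 and the bound on $\mathcal N$ from (17) into (20) and (21). The main term in (20) is $EH_t(f)$.

In (21), the terms containing $D_s(f^s)r_j(s)$ integrate to $E[D_t(f)^2]$. In the other terms, we may replace $G_s(f^s)$ by $G_t(f)$, because their difference is independent of $(G_u)_{u\le s}$. These terms give $2E[G_t(f)H_t(f)]$.

The normalized remainder, including the square of (20), is at most $C_\delta\ell\big[\ell(\ell+\sqrt\varepsilon)^{1-\delta}+\varepsilon\big]$. Young's inequality gives $\ell\varepsilon^{(1-\delta)/2}\le\varepsilon+\ell^{2/(1+\delta)}$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

Both corrections are deterministic. They are double time integrals of Gaussian expectations in at most three dimensions, with parameters supplied by the adjusted models.

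## 7 Discussion on the error bounds

In this section, node 1 is the only service node, $c_1\equiv n$, and the network starts empty. The arrival rates are $n\lambda^\circ_k(t)$, and all other parameters are independent of $t$ and $n$. We assume that
$$b:=b_1(e_1)\ne0.$$
Without immediate feedback, $b=h_1(0)-\beta_1$. In the model of [12], the condition says that the service and abandonment rates differ.

The function $z(t)=\bar x_1(t)/n-1$ is continuous and independent of $n$, and $z(0)=-1$. Constants may now depend on the fixed system and on the observation time. All limits are taken as $n\to\infty$.

We first treat an isolated critical time. Let $t_0<T$ be the first zero of $z$, and let $v>0$. We call $t_0$:

- a *crossing* if $z(t)\sim v(t-t_0)$ as $t\to t_0$, in which case we put $\gamma=1$;
- a *touching* if $z(t)\sim-v|t-t_0|^\gamma$ for some $\gamma>1$.

For $t_1>t_0$, set
$$\ell_n=n^{-1/(2\gamma)},\qquad\varsigma^2=\bar\Sigma_{t_0}(e_1,e_1)/n,\qquad b_*=b_1(\Psi^{\bar p}_{t_0,t_1}e_1).$$
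Neither $\varsigma>0$ nor $b_*=b+O(t_1-t_0)$ depends on $n$.

At a crossing, the two terms in (17) have the same order. The next lemma, proved in Appendix C, shows that the second one cancels.

**Lemma 7.** *Suppose that $t_0$ is a crossing and is the only zero of $z$ in $[0,t_1]$. Let $\mathcal N(u)$ be the term $\mathcal N$ in (17) for $i=0$ and $t=u$. Then $\int_0^{t_1}b_1(\Psi_{u,t_1}e_1)\,\mathcal N(u)\,du=o(\varepsilon^2)$.*

**Theorem 3 (Sharpness).** *In the setting of this section, let $t_0$ be a crossing or a touching, and fix $t_1>t_0$ sufficiently close to $t_0$.*

*(a) The usual models satisfy*
$$|Ex_1(t_1)-\bar x_1(t_1)|\asymp\sqrt n\,\ell_n,\qquad|\operatorname{Var}x_1(t_0)-\bar\Sigma_{t_0}(e_1,e_1)|\asymp n\ell_n.$$

*(b) At a touching, the adjusted models underestimate both moments, and*
$$Ex_1(t_1)-m_1(t_1)\asymp\sqrt n\,\ell_n^2,\qquad\operatorname{Var}x_1(t_1)-\sigma_1^2(t_1)\asymp n\ell_n^2.$$

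*(c) At a crossing,*
$$\sqrt n\,\big(Ex_1(t_1)-m_1(t_1)\big)\longrightarrow-\frac{b\,b_*\,\varsigma^3}{3\sqrt\pi\,v^2}.$$

*Proof.* Work on the horizon $t_1$, chosen so that $t_0$ is the only zero of $z$ and $bb_*>0$. Substitute $u=t_0+\ell_ny$. Then $\omega_1(u)\le C(1+|y|)^{-2}$ and $\ell\asymp\ell_n$. By Lemmas 2 and 3, this bound justifies dominated convergence in all the integrals below.

Let $\bar f^u=\Psi^{\bar p}_{u,t}f$. Differentiating $\Sigma_u(\bar f^u,\bar f^u)$ by means of (7), and using (13), gives
$$\Sigma_t(f,f)-\bar\Sigma_t(f,f)=2\int_0^t(p_1-\bar p_1)(u)\,b_1(\bar f^u)\,\Sigma_u(e_1,\bar f^u)\,du+O(\sqrt n\,\ell).\tag{22}$$
By Lemma 2, this is $O(n\ell)$. By (7), also $\|\Psi-\Psi^{\bar p}\|=O(\ell)$.

For fixed $y$, it follows that $G_u(e_1)-G_{t_0}(e_1)\to0$ in $L^2$ and that $G_{t_0}(e_1)$ converges in law to $\varsigma Z$. Moreover, $\theta_1(u)\to\varsigma a(y)$, where
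$$a(y)=-vy/\varsigma\ \text{ at a crossing},\qquad a(y)=v|y|^\gamma/\varsigma\ \text{ at a touching}.$$
Finally, $b_1(\Psi_{u,t_1}e_1)\to b_*$, and $b_1(\Psi_{u',u}e_1)\to b$ for two such times $u'<u$.

*(a)* Equations (9) and (22) give
$$m_1(t_1)-\bar x_1(t_1)\sim\sqrt n\,\ell_nb_*\varsigma\int E(Z-|a(y)|)^+dy,$$
$$\sigma_1^2(t_0)-\bar\Sigma_{t_0}(e_1,e_1)\sim2n\ell_nb\varsigma^2\int_{-\infty}^0P(Z>a(y))\,dy.$$
By Theorem 1, replacing the adjusted moments by the true ones changes only terms of lower order.

*(b)* Let $\varrho_a(x)=(x-a)^+-E(Z-a)^+-P(Z>a)x$, and put $\mathcal K(a,a')=E[\varrho_a(Z)\varrho_{a'}(Z)]$. Then $E[\varrho_a'(Z)\varrho_{a'}(Z)]=-\partial_a\mathcal K(a,a')$, and so
$$\ell_n^{-2}EH_{t_1}(e_1)\longrightarrow-\,b\,b_*\varsigma\iint_{y'<y}\partial_a\mathcal K\big(a(y),a(y')\big)\,dy'\,dy.\tag{23}$$
This limit holds both at a crossing and at a touching.

Let $(Z,Z')$ be standard normal variables with correlation $w$ and joint density $\phi^{(w)}$. The second derivative of $E[(Z-a)^+(Z'-a')^+]$ in $w$ is $\phi^{(w)}(a,a')$. Taylor's formula at $w=0$ therefore gives
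$$\mathcal K(a,a')=\int_0^1(1-w)\,\phi^{(w)}(a,a')\,dw.\tag{24}$$

At a touching, $a(\cdot)$ is even, so the integral in (23) is half the integral over the plane. Symmetrize it, using $(\partial_a+\partial_{a'})\phi^{(w)}=-\frac{a+a'}{1+w}\phi^{(w)}$. The limit becomes
$$\frac{b\,b_*\varsigma}4\iint\big(a(y)+a(y')\big)\int_0^1\frac{1-w}{1+w}\,\phi^{(w)}\big(a(y),a(y')\big)\,dw\,dy'\,dy>0.$$

For the variance, let $I(x)=\int\varrho_{a(y)}(x)\,dy$. This function is convex and not affine. The regression coefficient of $G_{t_1}(e_1)$ on $G_{t_0}(e_1)$ tends to some $\varkappa=1+O(t_1-t_0)$. Hence, at time $t_1$ and for the observable $e_1$,
$$\ell_n^{-2}E[D^2+2GH]\longrightarrow\varsigma^2\Big(b_*^2\,E[I(Z)^2]+\varkappa\,b\,b_*\,E[ZI'(Z)I(Z)]\Big).$$
Integration by parts gives $E[ZI'I]=\frac12E[(Z^2-1)I^2]$. As $t_1\downarrow t_0$, the limit therefore tends to $\frac12\varsigma^2b^2E[(1+Z^2)I^2]>0$. Since $\gamma>1$, the remainders in Theorem 2 are of lower order, and (b) follows.

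*(c)* At a crossing, $y'<y$ means $a(y)<a(y')$. The double integral in (23) thus equals $(\varsigma/v)^2\int\mathcal K(a,a)\,da$. Now $\int\phi^{(w)}(a,a)\,da$ is the density of $Z-Z'$ at zero, which is $(4\pi(1-w))^{-1/2}$. By (24),
$$\int\mathcal K(a,a)\,da=\frac1{3\sqrt\pi}.$$
Finally, (20) and Lemmas 6 and 7 give $Ey_1(t_1)=EH_{t_1}(e_1)+o(\varepsilon^2)$. ∎

We now turn to lingering. The diffusion limit is known to be non-Gaussian in general in this case [9, 16]. The next theorem shows that the failure is always visible in the variance.

**Theorem 4 (Asymptotic exactness).** *In the setting of this section, let $\mathcal Z=\{t\le T:z(t)=0\}$. If $\mathcal Z$ has measure zero, then the adjusted means and covariances have errors $o(\sqrt n)$ and $o(n)$, uniformly on $[0,T]$. Otherwise there is $t_1\le T$ such that*
$$\liminf_{n\to\infty}\frac{\operatorname{Var}x_1(t_1)-\sigma_1^2(t_1)}n>0.$$

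*Proof.* Since $\omega_1\to\mathbf 1_{\mathcal Z}$ pointwise, the first claim follows from Theorem 1.

For the second claim, let $t_0>0$ be the essential infimum of $\mathcal Z$, and work on the horizon $t_1=t_0+\eta$. Then $\ell\to\ell_\eta:=|\mathcal Z\cap[0,t_1]|\in(0,\eta]$. Writing $b_{s,u}=b_1(\Psi_{s,u}e_1)$, we have
$$E[D^2+2GH]=2\iint_{s<u<t_1}b_{u,t_1}\,E\Big[\big(b_{s,t_1}r_1(u)+b_{s,u}\,G_{t_1}(e_1)\,r_1'(u)\big)\,r_1(s)\Big]ds\,du.$$
The integrand is at most $C\omega_1(s)\omega_1(u)$ in absolute value. Hence only $s,u\in\mathcal Z\cap[t_0,t_1]$ contribute in the limit.

At such times, $|\theta_1|\le C\ell$ by Lemma 2, and all the coefficients $b_{\cdot,\cdot}$ equal $b+O(\eta)$. The three Gaussian variables are within $C\sqrt\eta$ of $G_{t_0}(e_1)$ in $L^2$, and by (12) the variance $\varsigma_n^2$ of the latter is bounded away from zero and infinity. Up to an error that tends to zero as $n\to\infty$ and then $\eta\to0$, the integrand therefore equals
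$$b^2\varsigma_n^2\,E\big[(\varrho_0(Z)+Z\varrho_0'(Z))\,\varrho_0(Z)\big]=b^2\varsigma_n^2\Big(\frac12-\frac1\pi\Big).$$
Here we used $\varrho_0(Z)=(|Z|-E|Z|)/2$.

By Theorem 2 with $\delta=1/2$, the lower limit in the statement is at least $c\,\ell_\eta^2-C\ell_\eta^{5/2}$ for all small $\eta$, with $c>0$ and $C$ independent of $\eta$. This is positive when $\eta$ is small. ∎

## 8 Conclusion

In this paper, we explained why a Gaussian closure improves on the fluid and diffusion models near critical loading. The nonlinear part of the queue length acts only for a time of order $\ell$, and the closure removes its first-order effect on the first two moments. Under Assumption 1, the normalized error is therefore $O(\ell^2+\ell/\sqrt n)$, also for non-exponential service times and for any number of nodes. The term of order $\ell^2$ can be computed and subtracted.

The results also mark the limit of the method. In the setting of Section 7, lingering for a positive length of time leaves a variance error of order $n$, and we do not claim that the correction in Theorem 2 removes it. Our constants have not been optimized and grow with the horizon. Bounds that are uniform in time, general patience distributions, and service nodes without external arrivals are left for future work.

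## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* We use the continuous-time form of the Burkholder–Rosenthal inequality [2]. If a martingale starts at zero and has jumps at most $J$, then for $\alpha\ge2$,
$$\|\mathcal M_s\|_\alpha\le C_\alpha\big(\|\langle\mathcal M\rangle_s\|_{\alpha/2}^{1/2}+J\big).$$

Let $y(t)=\max_k\|x_k(t)\|_\alpha$. It is bounded, because the population is at most its initial value plus a Poisson variable. By (2) and (4), $\|\langle\mathcal M\rangle_s\|_{\alpha/2}\le C\int_0^s(n+y)$. Equation (5) with $p=0$ then gives $y(t)\le C_\alpha(n+\int_0^ty)$. Gronwall's inequality proves the first bound, and the second follows.

Subtracting (6) from (5) gives
$$\|\langle f,X_t-\bar X_t\rangle\|_\alpha\le C_\alpha\sqrt n+C\int_0^t\max_k\|x_k(s)-\bar x_k(s)\|_\alpha\,ds.$$
Apply Gronwall's inequality for the observables $e_k$, and then take a general $f$.

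For the last claim, multiply the arrival rates, the staffing and the initial state by an integer $N$. The new fluid model is $N\bar X$. The third bound, with $Nn$ in place of $n$, shows that $N^{-1}E\langle f,\nu_t\rangle\to\langle f,\bar\nu_t\rangle$ along these systems. The limit is nonnegative when $f\ge0$. ∎

*Proof of Proposition 1.* Take measurable $p\in[0,1]^{\mathcal S}$ and bounded $q\ge0$. Compute $m$ and $\sigma$ from (6) and (10), and let $(p^*,q^*)$ be the right sides of (11). Both $|m_k(t)|$ and $\sigma_k^2(t)$ are at most $C(n+\int_0^t\max_lq_l)$, and hence so is $q^*_k(t)\le|m_k|+\sigma_k$. For a suitable $C$, the set $\{0\le q_k(t)\le Cne^{Ct}\}$ is therefore invariant, and it contains every bounded solution.

On this set, the bound on $\hat\Gamma$ and the upper bound in (12) hold. For the lower bound, note that $\hat\Gamma_u(g,g)\ge\lambda_k(u)g_k(0)^2$. By (4), $(\Psi^p_{u,t}e_k)_k(0)\ge1/2$ when $t-u\le1/C$. Assumption 1(d) and $T\le K$ now give (12).

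For the rest of the proof, constants may depend on $n$ and $d$. Let $\Delta$ denote differences between two inputs. By (6), (7) and (10),
$$|\Delta m_k(t)|\le C\int_0^t|\Delta q|,\qquad|\Delta\sigma_k^2(t)|\le C\int_0^t|\Delta q|+Ct\int_0^t|\Delta p|.$$
As functions of $(m_k,\sigma_k)$, the quantities $q_k^*$ and $p_k^*$ have derivatives bounded by $1$ and $C/\sigma_k$, respectively. Also $\sigma_k\ge\sqrt t/C$. Put
$$\mathcal E(t)=\int_0^t\big(s^{-1/2}|\Delta q(s)|+|\Delta p(s)|\big)ds .$$
The preceding bounds give $\mathcal E^*(t)\le C\int_0^ts^{-1/2}\mathcal E(s)\,ds$. Hence an iterate of the map is a contraction for the complete metric $\mathcal E(T)$. There is thus a unique fixed point, and (11) determines it at every $t$. ∎

## Appendix B. Proof of Lemma 6

Fix $s<t$ and $k\in\mathcal S$, and assume without loss of generality that $\delta<1/4$. Let $\Theta(x_1,x_2,x_3)$ be either of the functions
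$$\rho_k(s,x_1)\,\rho_j(t,x_3),\qquad\rho_k(s,x_1)\,x_2^i\,\rho_j'(t,x_3).$$

For $u\le s$, let $\xi^u$ be an independent copy of $(G_s(e_k),G_t(f),G_t(e_j))$ minus its conditional expectation given $(G_{u'})_{u'\le u}$. By Proposition 1,
$$\operatorname{Var}\xi_1^u\asymp s-u,\qquad\operatorname{Var}\xi_2^u\le C(t-u),\qquad\operatorname{Var}\xi_3^u\asymp t-u.$$
Let $\Xi_u$ be $\xi^u$ plus the vector of forecasts at time $u$ of $(y_k(s),\langle f,Y_t\rangle,y_j(t))$.

The expectations in the integrand of $\mathcal D$ are $E\Theta(\Xi_s+(0,0,\varepsilon Z))$. Replacing them by $E\Theta(\Xi_0)$ produces the Gaussian expression in the lemma. We bound the difference between these two expectations.

Put $\zeta=\min(1,\ell+\sqrt\varepsilon)$. Let $\Theta^\zeta$ be the convolution of $\Theta$ with $\phi_\zeta$ in $x_1$ and in $x_3$, and define
$$\Upsilon(x)=(1+|x|)\Big[\zeta+|\rho_k(s,x_1)|\,\chi\big((x_3-\theta_j(t))/\zeta\big)\Big].$$
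Then $|\Theta^\zeta-\Theta|+\zeta|\nabla\Theta^\zeta|\le C\Upsilon$. Convolving $\Theta$ with $\phi_\varepsilon$ in $x_3$ also changes it by at most $C\Upsilon$.

*Smoothing errors.* Let $\tau_0\asymp(\zeta^2+t)^{1/2}$ be as in Lemma 5. Since $\zeta^2\ge\varepsilon$, that lemma gives
$$E\chi\big((\Xi_{u,3}-\theta_j(t))/\zeta\big)\le C\zeta\log(e/\zeta)/\tau_0 .$$
We also have $|\rho_k(s,x_1)|\le|x_1|+C\sqrt s$. By (14) and Lemma 1, it follows that $\|\rho_k(s,\Xi_{u,1})\|_\alpha\le C_\alpha\tau_0$. Hölder's inequality now gives
$$\|\Upsilon(\Xi_u)\|_{1/(1-\delta)}\le C_\delta\zeta+C_\delta\tau_0\big(\zeta\log(e/\zeta)/\tau_0\big)^{1-2\delta}\le C_\delta\zeta^{1-3\delta}.\tag{25}$$
At this cost, we may replace the two expectations by $E\Theta^\zeta(\Xi_s)$ and $E\Theta^\zeta(\Xi_0)$.

*Comparison.* Apply Lemma 4 with terminal time $s$, the observables $(e_k,\Psi_{s,t}f,\Psi_{s,t}e_j)$, and $W(x)=E\Theta^\zeta(x+\xi^s)$. Then $W_u(x)=E\Theta^\zeta(x+\xi^u)$. By (25) and Lemma 3, the first integral in (16) is at most $C_\delta\ell\zeta^{-3\delta}\le C_\delta\zeta^{1-3\delta}$.

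For the remainder, write $\Theta^\zeta(x)=A_1(x_1)\,x_2^i\,A_3(x_3)$, with $i=0$ for the first choice of $\Theta$. The functions $A_1$ and $A_3$ grow at most linearly, and
$$|A_1'|+\int|A_1''|\le C,\qquad\int|A_1'''|+|A_3'|+\int|A_3''|\le\frac C\zeta,\qquad|A_3'''|\le\frac C{\zeta^3}.$$
The densities of $\xi^u_1$ and $\xi^u_3$ are at most $C(s-u)^{-1/2}$, even after multiplication by a fixed polynomial in the standardized variable. Condition on $\xi_1^u$ when $A_1$ is differentiated at least twice, and on $\xi^u_3$ otherwise. This bounds every second and third derivative of $W_u$, except $\partial_3^3W_u$, by
$$C(1+|x|)^2\,\zeta^{-1}(s-u)^{-1/2}.$$

If $t-u\le\zeta^2$, we bound $\partial_3^3W_u$ using $|A_3'''|\le C\zeta^{-3}$. Otherwise we condition on $\xi_3^u$ and integrate by parts once, replacing $A_3'''$ by $A_3''$. The regression coefficients of $\xi_1^u$ and $\xi_2^u$ on $\xi_3^u$ are bounded, and the derivative of the density of $\xi_3^u$ is $O(1/(t-u))$. In both cases,
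$$|\partial_3^3W_u(x)|\le C(1+|x|)^2\,\zeta^{-1}(\zeta^2+t-u)^{-1}.$$
Therefore $\int_0^s|\mathcal R_u|\,du\le C\varepsilon\zeta^{-1}\log(e/\zeta)\le C_\delta\zeta^{1-3\delta}$.

*Conclusion.* The difference of the two expectations is at most $C_\delta\zeta^{1-3\delta}$. By Lemma 3, it is also at most $C_\delta(\omega_j(t)\omega_k(s))^{1/\delta}$. The geometric mean of these bounds, with weights $1-\delta$ and $\delta$, is at most $C_\delta\,\omega_j(t)\omega_k(s)\zeta^{1-4\delta}$. Sum over $k$ with the weights in (4), integrate over $s$, and replace $\delta$ by $\delta/4$. ∎

## Appendix C. Proof of Lemma 7

Put $u=t_0+\varepsilon y$. By (17), $\varepsilon^{-1}|\mathcal N(u)|\le C(1+|y|)^{-2}$. Since $b_1(\Psi_{u,t_1}e_1)\to b_*$, it suffices to show that $\int\varepsilon^{-1}\mathcal N(t_0+\varepsilon y)\,dy\to0$.

Fix a small $\eta>0$ and a large $y_0$. The range $|y|>y_0$ contributes $O(1/y_0)$, so assume that $|y|\le y_0$. The term $\mathcal N(u)$ consists of the two smoothing errors governed by (18) and the integral $\int_0^u\mathcal R_s\,ds$.

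Apply Lemma 5 with $\zeta=\sqrt\varepsilon$, and note that $\chi(x/\tau)$ increases with $\tau$. Since $u$ is bounded away from zero, we obtain $E\chi_s\le C(\varepsilon+u-s)^{1/4}$. Hence the smoothing error for $y_1(u)$ is $o(\varepsilon)$. The one for $G_u(e_1)$ is $O(\varepsilon^2)$, because that variable has a bounded density. By (19), the times $s>t_0-\eta$ contribute at most $C\varepsilon\omega_1(u)(\eta^{1/16}+o(1))$.

For $s\le t_0-\eta$, put $g=\Psi_{s,u}e_1$, $M=\langle g,Y_s\rangle$ and $\tau=\tau_s$. For large $n$, $\tau\ge\sqrt\eta/C$. Let $\sum^*$ denote the sum over possible events, weighted by their rates, and let $J$ be the corresponding jump of $\langle g,X\rangle$. Taylor's formula in the proof of Lemma 4 gives $\varepsilon^{-1}\mathcal R_s=N_s(\theta_1(u),u)$, where
$$N_s(\theta,u)=E\Big[\frac\varepsilon2(\Gamma_s-\hat\Gamma_s)(g,g)\,\phi_\tau(M-\theta)+\frac{\varepsilon^2}2{\sum}^*J^3\int_0^1(1-w)^2\,\phi_\tau'(M+w\varepsilon J-\theta)\,dw\Big].$$

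By (4), $\|\Psi_{s,u}e_1-\Psi_{s,t_0}e_1\|\le C|u-t_0|$. Also $\theta_1(u)\to-vy$. Since $\tau$ is bounded below, (13) and Lemma 1 give
$$N_s(\theta_1(u),u)=N_s(-vy,t_0)+o(1),$$
uniformly for $s\le t_0-\eta$ and $|y|\le y_0$. They also give $|N_s(\theta,t_0)|\le C_\eta(1+|\theta|)^{-2}$. We may therefore extend the integral over $y$ to the whole line at a cost $C_\eta/y_0$.

Since $\int\phi_\tau=1$ and $\int\phi'_\tau=0$, we have, with $g=\Psi_{s,t_0}e_1$,
$$\int N_s(-vy,t_0)\,dy=\frac{\varepsilon}{2v}\big(E\Gamma_s-\hat\Gamma_s\big)(g,g).$$
By (13), the integral of this expression over $s$ is $O(\ell)$, which tends to zero. Letting $n\to\infty$, then $y_0\to\infty$, and then $\eta\to0$ proves the lemma. ∎

## References

[1] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10:672–688, 1982.

[2] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

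[3] T. K. Caughey. Equivalent linearization techniques. *Journal of the Acoustical Society of America*, 35:1706–1711, 1963.

[4] A. Daw and J. Pender. New perspectives on the Erlang-A queue. arXiv:1712.08445.

[5] S. Engblom and J. Pender. Approximations for the moments of nonstationary and state dependent birth-death queues. arXiv:1406.6164.

[6] E. Fuentes-Quezada and J. Pender. Queues with rechargeable servers. arXiv:2602.10628.

[7] N. Gast and B. Van Houdt. A refined mean field approximation. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 1(2), 2017.

[8] R. Grima. A study of the accuracy of moment-closure approximations for stochastic chemical kinetics. *Journal of Chemical Physics*, 136:154105, 2012.

[9] S. Halfin and W. Whitt. Heavy-traffic limits for queues with many exponential servers. *Operations Research*, 29:567–588, 1981.

[10] H. Kaspi and K. Ramanan. Law of large numbers limits for many-server queues. *Annals of Applied Probability*, 21:33–114, 2011.

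[11] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

[12] Y. M. Ko and N. Gautam. Critically loaded multi-server queues with abandonments, retrials, and time-varying parameters. arXiv:0911.2436.

[13] Y. M. Ko and J. Xu. Overlapping time of a virtual customer in time-varying many-server queues. arXiv:2211.03962.

[14] T. G. Kurtz. Strong approximation theorems for density dependent Markov chains. *Stochastic Processes and their Applications*, 6:223–240, 1978.

[15] Y. Liu and W. Whitt. Many-server heavy-traffic limit for queues with time-varying parameters. *Annals of Applied Probability*, 24:378–421, 2014.

[16] A. Mandelbaum, W. A. Massey and M. I. Reiman. Strong approximations for Markovian service networks. *Queueing Systems*, 30:149–201, 1998.

[17] A. Mandelbaum, W. A. Massey, M. I. Reiman, A. Stolyar and B. Rider. Queue lengths and waiting times for multiserver queues with abandonment and retrials. *Telecommunication Systems*, 21:149–171, 2002.

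[18] W. A. Massey and J. Pender. Gaussian skewness approximation for dynamic rate multi-server queues with abandonment. *Queueing Systems*, 75:243–277, 2013.

[19] A. A. Puhalskii and J. E. Reed. On many-server queues in heavy traffic. *Annals of Applied Probability*, 20:129–195, 2010.

[20] J. Reed. The $G/GI/N$ queue in the Halfin–Whitt regime. *Annals of Applied Probability*, 19:2211–2269, 2009.

[21] M. H. Rothkopf and S. S. Oren. A closure approximation for the nonstationary $M/M/s$ queue. *Management Science*, 25:522–534, 1979.
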